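\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{auxiliary}[theo]{Auxiliary result}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cQ{\mathcal{Q}}
\def\lan{\langle}
\def\ran{\rangle}
\def\loc{\mathrm{loc}}

\begin{document}

\title{A contraction approach to a model reference adaptive system with monotone parameter dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Online methods estimate the parameters of an evolution equation while the data are still arriving. For models that are nonlinear in the parameter, Kaltenbacher and Nguyen proposed a model reference adaptive system and stated that it is uniquely solvable and converges exponentially. We give a simpler proof, in which Banach's fixed point theorem replaces pseudomonotonicity, Galerkin approximation and weak compactness. The convergence statement, with three slips corrected, is proved under the original assumptions for every solution whose parameter equation can be tested with the error. Unique solvability is false under those assumptions alone, as we show by examples. We prove it under conditions that the original argument uses tacitly: the state space is separable, the model and the gain are Lipschitz on bounded sets, and the parameter dependence is strongly monotone and bounded on bounded sets in the pivot Hilbert space.

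\section{Introduction}\label{sec:intro}

Coefficients of time dependent partial differential equations often have to be identified while the process they describe is running. A model reference adaptive system (MRAS) does this by evolving a parameter estimate together with a state estimate, both driven by the incoming data. For infinite dimensional models that are linear in the parameter, such systems were studied in \cite{BSDR,BK,Ku}. Kaltenbacher and Nguyen \cite{KN} admitted a nonlinear dependence on the parameter. Their main result is that the adaptive system has a unique solution whose error decays exponentially \cite[Proposition 2.1 and Section 2.3]{KN}. The numerical studies \cite{KAN,AKN} quote this result, and we know of no other proof of it.

The decay comes from a short energy computation, with the Lyapunov function of \cite{BSDR}. We repeat that computation and claim no novelty for it. Most of the proof in \cite{KN} concerns solvability. It verifies pseudomonotonicity in the state, in the parameter and in both jointly, passes to the limit in a Galerkin scheme, and invokes two theorems on nonlinear evolution equations from \cite{Ro}.

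All of these steps can be avoided by solving the two equations one after the other. For a given parameter, the state equation is linear. The state acts on the parameter only through a source term with values in the pivot space, and on an interval of length $T$ its effect carries a factor $\sqrt T$. The round trip from parameter to state and back is therefore a contraction. The only existence theorem for partial differential equations that we need is the linear one of Lions. The parameter equation is solved by Euler polygons, using the classical Cauchy sequence argument for monotone differential equations, cf.\ \cite{Br,De}. A similar alternation between the two equations serves as a numerical scheme in \cite{KAN}.

The result cannot be proved exactly as printed in \cite{KN}, because in that form it is false. Its convergence statement contains three slips (Remark \ref{rem:slips}), and its assumptions imply neither existence nor uniqueness (Section \ref{sec:counter}). We prove the corrected convergence statement under the original assumptions, for all solutions to which the test used in \cite{KN} applies. We prove unique solvability under the additional Assumption \ref{ass2}, which lists the Lipschitz, monotonicity and boundedness properties that the argument of \cite{KN} draws on.

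The rest of this section describes the setting. Section \ref{sec:error} contains the proofs, together with the error bound for bounded solutions in the presence of noise. Section \ref{sec:ex} treats a potential identification problem and gives the counterexamples. Two standard facts are stated in the Appendix.

\subsection{The state system}

Let $H$ be a real Hilbert space and $Q,U$ reflexive Banach spaces, with continuous dense embeddings
\[
Q\hookrightarrow U\hookrightarrow H\hookrightarrow U^*\hookrightarrow Q^*.
\]
The unknown parameter $q^*\in Q$ is to be recovered from the observed solution $z$ of
\begin{equation}\label{state}
D_tz+f(q^*,z)=g\quad (t>0),\qquad z(0)=u_0 .
\end{equation}
Here $u_0\in H$, $g\in L^2(0,\infty;U^*)$, and $f:H\times U\to U^*$ induces a Nemytskii operator between the corresponding $L^2$ spaces in time.

\subsubsection*{Notation}
We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $U$ and $U^*$, and $\lan\cdot,\cdot\ran$ for dual pairings. The norm of the embedding $U\hookrightarrow H$ is $\kappa$. Conditions involving $t$ are meant for almost every $t$. As in \cite{KN},
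\begin{align*}
\cU&=L^2(0,\infty;U)\cap H^1(0,\infty;U^*)\cap L^\infty(0,\infty;H),\\
\cQ&=L^2(0,\infty;H)\cap H^1(0,\infty;Q^*)\cap L^\infty(0,\infty;H).
\end{align*}

\subsection{The adaptive system and its assumptions}

Let $B(t)=f_q'(\tilde q,z)(t)$ be a linearization of $f$ at a reference parameter $\tilde q$, let $\cC(s)\in\cL(U,U^*)$, $s\ge0$, be gain operators, and let $q_0\in H$. In the nonlinear case, which is the one analyzed in \cite{KN}, the MRAS reads
\begin{equation}\label{mras}
\begin{aligned}
D_tq+\bigl(D_tz+f(q,z)-g\bigr)-B^*(u-z)&=0,\qquad& q(0)&=q_0,\\
D_tu+f(q,z)+\cC(|q|)(u-z)&=g,& u(0)&=u_0 .
\end{aligned}
\end{equation}
A \emph{solution} is a pair with $u\in L^2\cap H^1$ and $q\in L^\infty\cap H^1$ on every bounded time interval, in the sense that $u\in L^2(0,T;U)\cap H^1(0,T;U^*)$ and $q\in L^\infty(0,T;H)\cap H^1(0,T;U^*)$. This includes every solution in $\cU\times\cQ$, since the first equation shows that $D_tq$ is $U^*$-valued. For $a\in H$ we abbreviate
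\[
F(a)=F(t,a):=f(q^*+a,z(t))-f(q^*,z(t)),\qquad \cC_a:=\cC(|q^*+a|).
\]
Note that $F(0)=0$. The first set of hypotheses is \cite[Assumption 1.1]{KN}, with $c=C_{\rm coe}$.

\begin{assumption}\label{ass1}
There are constants $c,M>0$ and nondecreasing functions $L,N:[0,\infty)\to[0,\infty)$ such that:
\begin{enumerate}[label=(A\arabic*)]
\item Problem \eqref{state} has a unique solution $z\in\cU$.
\item $B\in L^\infty(0,\infty;\cL(H,U^*))$, and $\|F(a)-Ba\|_*\le L(|q^*+a|)\,|a|$ for all $a\in H$.
\item $\lan F(a),a\ran\ge c|a|^2$ for all $a\in Q$.
\item For all $s\ge0$ and $v\in U$,
\[
\lan\cC(s)v,v\ran\ge\Bigl(\frac{L(s)^2}{2c}+M\Bigr)\|v\|^2,\qquad \|\cC(s)v\|_*\le N(s)\|v\|.
\]
\end{enumerate}
\end{assumption}

The second set is needed only for unique solvability.

\begin{assumption}\label{ass2}\quad
\begin{enumerate}[label=(A\arabic*),start=5]
\item $U$ is separable. The maps $\cC:[0,\infty)\to\cL(U,U^*)$ and $F(t,\cdot):H\to U^*$ are Lipschitz on bounded sets, uniformly in $t$.
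\item $F(t,\cdot)$ maps bounded subsets of $H$ into bounded subsets of $H$, uniformly in $t$, and
\[
(F(a)-F(a'),a-a')\ge c|a-a'|^2\qquad\text{for all }a,a'\in H.
\]
\end{enumerate}
\end{assumption}

\subsection*{Remarks on the assumptions}

\begin{remark}
Assumption \ref{ass2} makes explicit what is used in \cite[Section 2.3]{KN}. There, (A2) and (A3) are applied to arbitrary pairs of parameters, not only to pairs $(q,q^*)$. The system is treated as a bounded pseudomonotone operator on $U\times H$; the dual of this space is $U^*\times H$, so $F$ has to be $H$-valued and bounded. The gain is taken to be $\cC(s)=s\,\cC_0$ or of higher order in $s$, and the Galerkin method presupposes separability.
\end{remark}

\begin{remark}
The Lipschitz condition on $\cC$ does not restrict the model. One can replace $L$ by its locally Lipschitz majorant $\int_s^{s+1}L$ and take $\cC(s)=(L(s)^2/(2c)+M)\,\cC_0$, where $\cC_0\in\cL(U,U^*)$ satisfies $\lan\cC_0v,v\ran\ge\|v\|^2$.
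\end{remark}

\section{Analysis of the error system}\label{sec:error}

By \eqref{state}, system \eqref{mras} is equivalent to the following system for $r=u-z$ and $e=q-q^*$:
\begin{alignat}{2}
D_tr+\cC_e\,r&=-F(e),\qquad& r(0)&=0,\label{err-r}\\
D_te+F(e)&=B^*r,& e(0)&=q_0-q^*.\label{err-e}
\end{alignat}
Since $B^*(t)\in\cL(U,H)$, equation \eqref{err-e} has the form
\begin{equation}\label{par}
D_te+F(e)=h\qquad\text{with } h\in L^2_\loc([0,\infty);H).
\end{equation}
We call a solution \emph{admissible} if \eqref{par} can be tested with $e$, meaning that $|e|^2$ is locally absolutely continuous and
\begin{equation}\label{adm}
\tfrac12D_t|e|^2+c|e|^2\le(h,e).
\end{equation}
By (A3) and Auxiliary result \ref{aux1}, this holds whenever $q\in L^2_\loc([0,\infty);Q)$, which is what the test with $e(t)\in Q$ in \cite{KN} presupposes. Under Assumption \ref{ass2}, every solution will turn out to be admissible.

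\subsection{Decay of the error}

Let $(r,e)$ be admissible, and put $E=|r|^2+|e|^2$ and $L=L(|q(t)|)$. We test \eqref{err-r} with $r$, add \eqref{adm}, and use (A2) and (A4):
\begin{align*}
E'&\le-2c|e|^2-2\lan F(e)-Be,r\ran-2\lan\cC_er,r\ran\\
&\le-2c|e|^2+2L|e|\,\|r\|-(L^2/c+2M)\|r\|^2\\
&=-c|e|^2-2M\|r\|^2-(c|e|-L\|r\|)^2/c .
\end{align*}
Hence
\begin{equation}\label{energy}
E'\le-c|e|^2-2M\|r\|^2\le-\omega_0E,\qquad\omega_0:=\min\{c,\,2M/\kappa^2\}.
\end{equation}
Integrating the two inequalities gives (ii) and (iii) below. In particular, $q$ is bounded in $H$. By (A2) and (A4), the terms $F(e)$, $\cC_er$ and $B^*r$ are then bounded in $U^*$ by a constant times $|e|+\|r\|$, which is square integrable by (ii). So the equations give $D_tr,D_te\in L^2(0,\infty;U^*)$, and we have proved the following.

\begin{proposition}\label{prop:conv}
Under Assumption \ref{ass1}, every admissible solution of \eqref{mras} has these properties:
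\begin{enumerate}[label=(\roman*)]
\item $u\in\cU$ and $q-q^*\in\cQ$.
\item $\displaystyle E(t)+c\int_0^t|e|^2\,ds+2M\int_0^t\|r\|^2\,ds\le E(0)$ for all $t\ge0$.
\item $E(t)\le\exp(-\omega_0t)\,E(0)$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:slips}
This is \cite[Proposition 2.1]{KN}, with one slip corrected in each item.
\begin{enumerate}[label=(\roman*)]
\item The printed claim $q\in\cQ$ is incompatible with $q(t)\to q^*$ unless $q^*=0$.
\item The printed bound adds the integrals over $(0,\infty)$ to $\sup_tE(t)=E(0)$, so it fails unless $E(0)=0$.
\item The printed rate is $\min\{c,2M\kappa\}$. It follows from ours if $\kappa\le1$, and it can fail if $\kappa>1$ (Example \ref{ex:rate}).
\end{enumerate}
\end{remark}

\subsection{Perturbed data}

As in \cite[Section 2.2]{KN}, suppose that \eqref{mras} is run with smoothed noisy data $\hat z$ in place of $z$, with $D_tz+\zeta$ in place of $D_tz$, and with $\hat B=f_q'(\tilde q,\hat z)$ in place of $B$. For some $p\ge2$ and $\delta\in L^p_\loc([0,\infty))$, let
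\[
\|\hat z(t)-z(t)\|\le\delta(t),\qquad\|\zeta\|_{L^p(0,\infty;H)}\le\delta^{\rm ti}.
\]
The Lipschitz conditions \cite[Assumption 2.2]{KN} give constants $\Lambda_0,\Lambda_1$ with
\begin{equation}\label{lipz}
\|\hat B-B\|_{\cL(H,U^*)}\le\Lambda_0\delta,\qquad|f(a,\hat z)-f(a,z)|\le\Lambda_1\delta\quad(a\in H).
\end{equation}

\begin{proposition}\label{prop:noise}
Assume \eqref{lipz} and Assumption \ref{ass1}, where $\cC$ may depend on $t$ and (A4) holds with $L+\Lambda_0\delta(t)$ in place of $L$. For $0<\omega<\omega_0$ and $R>0$ there is a constant $C$ such that every admissible solution of the perturbed system with $\sup_t|q(t)|\le R$ satisfies
\[
E(t)\le\exp(-\omega t)E(0)+C\bigl(\|\delta\|_{L^p(0,t)}^2+(\delta^{\rm ti})^2\bigr)\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
The errors satisfy $D_tr+\cC_er=-F(e)+d_1$ and $D_te+F(e)=\hat B^*r+d_2$, where
\[
d_1=f(q,z)-f(q,\hat z)+\cC_e(\hat z-z),\qquad d_2=f(q,z)-f(q,\hat z)-\zeta-\hat B^*(\hat z-z).
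\]
Comparing the two bounds in (A4) shows that $\Lambda_0\delta$ is bounded, and hence so is $\hat B$. Thus $\|d_1\|_*+|d_2|\le C_1(\delta+|\zeta|)$, with $C_1$ depending on $N(R)$. Since $\hat B$ satisfies (A2) with $L+\Lambda_0\delta$, the computation leading to \eqref{energy} gives
\[
E'+c|e|^2+2M\|r\|^2\le2\lan d_1,r\ran+2(d_2,e).
\]
By Young's inequality, the right hand side is at most $(1-\omega/\omega_0)(c|e|^2+2M\|r\|^2)+C_2(\delta^2+|\zeta|^2)$. So $E'+\omega E\le C_2(\delta^2+|\zeta|^2)$. Now integrate with the factor $\exp(\omega t)$ and apply H\"older's inequality.
\end{proof}

This is the estimate of \cite[Proposition 2.3]{KN}, whose constant also depends on $\sup_t|q(t)|$. We assume this bound and do not derive it.

\subsection{Existence and uniqueness by contraction}\label{sec:solve}

Let Assumptions \ref{ass1} and \ref{ass2} hold. Put $\rho=|q_0-q^*|$, and let $\mathbb B$ be the closed ball of radius $\rho+1$ about $0$ in $H$. Choose $K\ge1$ that bounds, uniformly in $t$, the norm of $B$, the values $|F(a)|$ on $\mathbb B$, and the Lipschitz constants on $\mathbb B$ of $a\mapsto F(a)\in U^*$ and $a\mapsto\cC_a\in\cL(U,U^*)$.

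We first solve the error system on an interval $[0,T]$ with $T\le1$, for arbitrary initial values with $|r_0|^2+|e_0|^2\le\rho^2$. Norms in time refer to this interval.

\subsubsection*{Step 1: The parameter equation for a given source}

Any solution $e\in L^\infty(H)\cap H^1(U^*)$ of \eqref{par} has $D_te=h-F(e)\in L^2(H)$ by (A6). It is therefore continuous in $H$ and can be tested with itself, which gives \eqref{adm}. For two solutions with sources $h_1,h_2$, monotonicity gives $\frac12D_t|e_1-e_2|^2\le|h_1-h_2|\,|e_1-e_2|$, and hence
\begin{equation}\label{nonexp}
|e_1(t)-e_2(t)|\le|e_1(0)-e_2(0)|+\|h_1-h_2\|_{L^1(H)}.
\end{equation}

We claim that a solution with $e(0)=e_0$ and values in $\mathbb B$ exists whenever
\begin{equation}\label{small}
KT+\|h\|_{L^1(H)}\le1 .
\end{equation}
Define Euler polygons, recursively over the intervals of length $1/n$, by
\begin{equation}\label{euler}
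e_n(t)=e_0+\int_0^t\bigl(h(s)-F(s,\bar e_n(s))\bigr)\,ds,\qquad\bar e_n(s)=e_n(\lfloor ns\rfloor/n).
\end{equation}
By \eqref{small} they stay in $\mathbb B$, and $|e_n-\bar e_n|\le\varepsilon_n:=K/n+\|h\|_{L^2(H)}/\sqrt n$. Since $(F(\bar e_n)-F(\bar e_m),\bar e_n-\bar e_m)\ge0$, we get
\[
\tfrac12D_t|e_n-e_m|^2=-\bigl(F(\bar e_n)-F(\bar e_m),\,e_n-e_m\bigr)\le2K(\varepsilon_n+\varepsilon_m).
\]
So $e_n$ and $\bar e_n$ converge uniformly in $H$ to some $e$. By (A5), $F(\bar e_n)\to F(e)$ uniformly in $U^*$. Passing to the limit in \eqref{euler} proves the claim.

\subsubsection*{Step 2: The state equation for a given parameter}

Let $X=C([0,T];\mathbb B)$, a complete metric space in the supremum norm. For $a\in X$, Auxiliary result \ref{aux2} provides a unique solution $r_a$ of the linear problem
\[
D_tr_a+\cC_ar_a=-F(a),\qquad r_a(0)=r_0 .
\]
As $\|F(a)\|_*\le K(\rho+1)$, estimate \eqref{lin} gives
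\[
\|r_a\|_{L^2(U)}\le K_1:=\rho/\sqrt M+K(\rho+1)/M .
\]
For $a,a'\in X$, the difference $w=r_a-r_{a'}$ satisfies $w(0)=0$ and
\[
D_tw+\cC_aw=F(a')-F(a)+(\cC_{a'}-\cC_a)r_{a'}.
\]
A second application of \eqref{lin} yields
\[
\|r_a-r_{a'}\|_{L^2(U)}\le K_2\|a-a'\|_X,\qquad K_2:=K(1+K_1)/M .
\]

\subsubsection*{Step 3: The fixed point}

By the Cauchy--Schwarz inequality, $\|B^*v\|_{L^1(H)}\le K\sqrt T\,\|v\|_{L^2(U)}$. Fix $T$ by
\[
K\sqrt T\,(1+K_1+K_2)=1 .
\]
Then $h=B^*r_a$ satisfies \eqref{small}, so Step 1 provides a unique solution $\Phi(a)\in X$ of \eqref{par} with this source and with initial value $e_0$. By \eqref{nonexp} and Step 2,
\[
\|\Phi(a)-\Phi(a')\|_X\le K\sqrt T\,K_2\,\|a-a'\|_X,\qquad K\sqrt T\,K_2<1 .
\]
Hence $\Phi$ has exactly one fixed point $e$, and $(r_e,e)$ solves the error system on $[0,T]$.

Conversely, any solution is continuous and admissible by Step 1, so it satisfies $E\le\rho^2$ by \eqref{energy}. Its parameter component thus lies in $X$ and is a fixed point of $\Phi$. This proves uniqueness on $[0,T]$. Finally, $E(T)\le\rho^2$, and all constants are uniform in time. The argument therefore repeats on $[T,2T]$, $[2T,3T]$, and so on. Together with Proposition \ref{prop:conv}, this gives the main result.

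\begin{theo}\label{main}
Under Assumptions \ref{ass1} and \ref{ass2}, the adaptive system \eqref{mras} has exactly one solution on $[0,\infty)$ for every $q_0\in H$. This solution is admissible and satisfies (i)--(iii) of Proposition \ref{prop:conv}.
\end{theo}

\section{Examples}\label{sec:ex}

\subsection{A potential with nonlinear perturbation}

Let $\Omega\subset\R^3$ be a bounded domain, $H=L^2(\Omega)$ and $U=H_0^1(\Omega)$. In the potential problem of \cite[Section 3.1]{KN}, $F$ is a superposition operator $F(t,a)(x)=\Psi(t,x,a(x))$ with
\[
\Psi(t,x,s)=ws+\phi(w)\bigl(\psi(q^*(x)+s)-\psi(q^*(x))\bigr).
\]
Here $w=w(t,x)\ge c$ is the exact state including its boundary values, $\phi(w)\psi(\cdot)$ is nondecreasing, and $|\psi'(s)|\le C(1+|s|^{2/3})$. If $\psi\in C^1$ and $w,\phi(w)$ are bounded, then
\begin{equation}\label{Psi}
\Psi(t,x,0)=0,\qquad c\le\partial_s\Psi(t,x,s)\le k(x)+k_0|s|^{2/3}
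\end{equation}
for some $k\in L^3(\Omega)$ and $k_0\ge0$. Such an $F$ need not map $H$ into $H$. However, (A6) entered our proof only through Step 1, and this step can now be carried out pointwise in $x$.

\begin{proposition}
In this setting, let Assumption \ref{ass1} hold and let $\cC$ be locally Lipschitz. Let $F$ be the superposition operator of any function $\Psi$ that is measurable in $(t,x)$, is $C^1$ in $s$, and satisfies \eqref{Psi}. Then the conclusion of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
By H\"older's inequality, $F:L^2(\Omega)\to L^{6/5}(\Omega)\hookrightarrow U^*$ is Lipschitz on bounded sets, so (A5) holds. It remains to establish the conclusions of Step 1.

A solution of \eqref{par} has $D_te\in L^2(0,T;L^{6/5}(\Omega))$. By Fubini's theorem, for almost every $x$ the function $y=e(\cdot,x)$ solves
\begin{equation}\label{ode}
y'+\Psi(t,x,y)=h(t,x),\qquad y(0)=e_0(x).
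\end{equation}
Monotonicity of $\Psi$ gives the scalar version of \eqref{nonexp}, and Minkowski's inequality turns it into \eqref{nonexp}. In particular,
\[
|y|\le m(x):=|e_0(x)|+\int_0^T|h(t,x)|\,dt,\qquad m\in L^2(\Omega),
\]
so $e\in C([0,T];H)$ by dominated convergence. Next, multiply \eqref{ode} by $y$ and integrate over $(0,t)\times\Omega$. Since $\Psi y\ge cy^2\ge0$, the resulting identity shows that $\Psi y$ is integrable, and \eqref{adm} follows.

For existence, extend $\Psi(t,x,\cdot)$ by constants outside $[-m(x),m(x)]$. For fixed $x$ it is then monotone and globally Lipschitz, so the Picard iterates for \eqref{ode} converge. The limit is measurable in $(t,x)$ and satisfies $|y|\le m(x)$, so it solves the original equation \eqref{ode}. It defines a solution of \eqref{par}, which stays in $\mathbb B$ under condition \eqref{small} because $|m|\le\rho+1$.
\end{proof}

\subsection{Why the printed statement has to be amended}\label{sec:counter}

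In all three examples, $f(q,u)=u+F(q)$, $Q=U$, $c=1$, and $q^*$, $u_0$, $g$, $z$ vanish. Each satisfies Assumption \ref{ass1}, which allows any $B$ obeying (A2).

\begin{example}[Existence and uniqueness]
Let $H=U=\mathbb C\cong\R^2$ and $F(q)=(1+i\,s(\arg q))\,q$, where $s$ is a $2\pi$-periodic Borel function with $|s|\le1$. Take $B=0$, $L=2$, $\cC=3$, $M=1$ and $q_0=1$. The parameter equation says that $|q(t)|=\exp(-t)$ and that the argument $\theta$ of $q$ solves $\theta'=-s(\theta)$, $\theta(0)=0$.

For $s(\theta)=-|\sin\theta|^{1/2}$ there is more than one solution. If instead $s=1$ on $[0,\pi)$ and $s=-1$ on $[-\pi,0)$, there is none. Indeed, for small $t$ we would have $(\theta^2)'=-2|\theta|\le0$, so $\theta=0$, and this contradicts $\theta'=-s(0)=-1$.
\end{example}

\begin{example}[Admissibility]
Let $H=L^2(0,1)$, let $U=H_0^1(0,1)$ carry the full $H^1$ norm, and let $F(q)=q+\partial_xq$. Take $B=0$, $L=2$, $\cC=3(1-\partial_x^2)$, $M=1$ and $q_0=0$. Then (A5) holds, and (A3) holds for all pairs of elements of $Q$. But for every $\chi\in C_c^\infty(0,1)$, the function
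\[
q(t,x)=\exp(-t)\,\chi(t-x)
\]
lies in $\cQ$ and solves the parameter equation, and the linear state equation then has a solution $u\in\cU$. Since $E(0)=0$, both uniqueness and the decay estimate fail in $\cU\times\cQ$. So admissibility cannot be omitted from Proposition \ref{prop:conv}, and (A6) cannot be weakened to strong monotonicity on $Q$ in Theorem \ref{main}.
\end{example}

\begin{example}[The rate]\label{ex:rate}
Let $H=U=\R$ with $\|v\|=|v|/2$, so that $\kappa=2$. Take $F(q)=q$, $B=-1$, $L=4$, $\cC=31/15$, $M=4/15$ and $q_0=1$. The printed rate is $\min\{1,16/15\}=1$. The error system is $r'=-\frac{31}{15}r-e$, $e'=-r-e$, and it gives $(5e-3r)'=-\frac25(5e-3r)$. Hence $E(t)\ge\frac{25}{34}\exp(-4t/5)$, which violates the printed bound for large $t$.
\end{example}

\section{Conclusions and open points}

Under Assumptions \ref{ass1} and \ref{ass2}, the theory of the adaptive system of \cite{KN} reduces to one energy inequality and one contraction. The same contraction covers superposition operators satisfying \eqref{Psi}.

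We have not treated solvability for noisy data. Nor have we treated the variant of \cite[Remark 1.4]{KN}, in which (A2) and (A3) are posed in a stronger norm. The diffusion problem of \cite[Section 3.2]{KN} belongs to that variant. There $B^*$ no longer maps $U$ into $H$, so the factor $\sqrt T$ in Step 3 is not available.

\section*{Appendix}
\setcounter{theo}{0}
\renewcommand{\thetheo}{A.\arabic{theo}}

\begin{auxiliary}[{\cite[Lemma 7.3]{Ro}}]\label{aux1}
Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple and $v\in L^2(0,T;V)\cap H^1(0,T;V^*)$. Then $v\in C([0,T];H)$, the function $|v|^2$ is absolutely continuous, and $D_t|v|^2=2\lan D_tv,v\ran$.
\end{auxiliary}

\begin{auxiliary}[{Lions; see \cite[Chapter XVIII, \S3]{DL}, \cite[Section 3]{ADF}}]\label{aux2}
Let $U$ be isomorphic to a separable Hilbert space. Let $A:[0,T]\to\cL(U,U^*)$ be bounded and weakly measurable, with $\lan A(t)v,v\ran\ge M\|v\|^2$ for some $M>0$. For $v_0\in H$ and $d\in L^2(0,T;U^*)$, the problem $D_tv+Av=d$, $v(0)=v_0$ has a unique solution in $L^2(0,T;U)\cap H^1(0,T;U^*)$.
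\end{auxiliary}

The hypothesis on $U$ holds in Section \ref{sec:solve}, because by (A4) the symmetric part of $\cC(0)$ is an inner product on $U$ that induces an equivalent norm. Testing with $v$ gives $D_t|v|^2+M\|v\|^2\le\|d\|_*^2/M$, and therefore
\begin{equation}\label{lin}
\|v\|_{L^2(0,T;U)}\le|v_0|/\sqrt M+\|d\|_{L^2(0,T;U^*)}/M .
\end{equation}

\begin{thebibliography}{99}
\bibitem{AKN} C.~Aarset, B.~Kaltenbach and T.~T.~N.~Nguyen, \emph{MRASLive: An online parameter estimation toolbox for time-dependent PDEs}, arXiv:2611.23316 (2026).
\bibitem{ADF} W.~Arendt, D.~Dier and S.~Fackler, \emph{J.~L.~Lions' problem on maximal regularity}, Arch. Math. 109 (2017), 59--72.
\bibitem{BSDR} J.~Baumeister, W.~Scondo, M.~A.~Demetriou and I.~G.~Rosen, \emph{On-line parameter estimation for infinite-dimensional dynamical systems}, SIAM J. Control Optim. 35 (1997), 678--713.
\bibitem{BK} R.~Boiger and B.~Kaltenbacher, \emph{An online parameter identification method for time dependent partial differential equations}, Inverse Problems 32 (2016), 045006.
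\bibitem{Br} F.~E.~Browder, \emph{Non-linear equations of evolution}, Ann. of Math. 80 (1964), 485--523.
\bibitem{DL} R.~Dautray and J.-L.~Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, Vol.~5, Springer, 1992.
\bibitem{De} K.~Deimling, \emph{Ordinary Differential Equations in Banach Spaces}, Lecture Notes in Math. 596, Springer, 1977.
\bibitem{KAN} B.~Kaltenbach, C.~Aarset and T.~T.~N.~Nguyen, \emph{Data assimilation via model reference adaptation for linear and nonlinear dynamical systems}, Applied Mathematics for Modern Challenges 8 (2026), 80--112; arXiv:2602.10920.
\bibitem{KN} B.~Kaltenbacher and T.~T.~N.~Nguyen, \emph{A model reference adaptive system approach for nonlinear online parameter identification}, Inverse Problems 37 (2021), 055006. We follow the numbering of arXiv:2012.09908.
\bibitem{Ku} P.~K\"ugler, \emph{Online parameter identification in time-dependent differential equations as a non-linear inverse problem}, European J. Appl. Math. 19 (2008), 479--506.
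\bibitem{Ro} T.~Roub\'\i\v{c}ek, \emph{Nonlinear Partial Differential Equations with Applications}, 2nd ed., Birkh\"auser, 2013.
\end{thebibliography}

\end{document}
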